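# Optimal quantum-enhanced learning in environments that only run forward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dunjko, Taylor and Briegel showed that a quantum agent can outperform a classical one in a deterministic epochal environment, provided that the environment can be switched into an oracle. We remove this assumption. Our environment only runs its ordinary dynamics: it writes each percept into a fresh register and discards the stored actions at the end of each epoch, and the agent collects them. With $n$ actions, $s$ percepts and $N=n^M$ action sequences per epoch, we determine the number of epochs needed to find a rewarded sequence. It is $\Theta(\sqrt N)$ for $s<n$, $\Theta(\sqrt{N\log N})$ for $s=n$, and $\Theta(N^{\log s/\log(ns)})$ for $s>n$, against $\Theta(N)$ classically. A polynomial improvement in learning is thus always available without an oracle, and the full quadratic improvement survives exactly when there are fewer percepts than actions.

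## I. Introduction

A learning agent can improve its behavior only after it has been rewarded, and the first reward may take very long to find. Dunjko, Taylor and Briegel [1] showed that quantum interaction can shorten this wait. In their setting a deterministic environment is reset every $M$ steps, and one of its $N=n^M$ action sequences is rewarded. Their agent finds that sequence by Grover's algorithm [2] and then trains a classical learner on it. Their main theorem states that, in luck-favoring settings, the result outperforms the original learner.

That theorem needs a *controllable* environment, which on request stops issuing percepts and acts as a phase oracle. In [1] such an oracle is obtained from three ingredients. The agent collects registers that the environment discards (*scavenging*). It overwrites the environment's working memory (*hijacking*). Finally, the environment's maps are chosen to be self-inverse, so that a second epoch erases the percepts of the first. The plain forward map, which only appends an answer to an action, is considered in Sec. VII of [1] and set aside as insufficient.

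Later work has covered stochastic environments [3], exponential separations for special tasks [4], changing oracles [5], quantitative learning times for hybrid agents [6], and Markov decision processes [7, 8]. All these results use an oracularized environment or the inverse of its dynamics.

There are good reasons to expect such an assumption to be necessary. Amplitude amplification loses its advantage in high dimension when inverses are unavailable [9], and random garbage that cannot be erased destroys even Simon's speed-up [10]. The $M$ unknown percepts of an epoch are garbage with exponentially many possible values. Forward-only speed-ups are known for permutations applied in place [11] and in continuous time [12], but neither setting has such garbage.

Here we show that the oracle, hijacking and uncomputation can all be dropped. We keep only scavenging, and even that can be replaced by ordinary communication. For every fixed $n\ge2$ and every fixed number $s\geq 1$ of percepts, the optimal number of epochs for finding a reward is

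$$
Q=\begin{cases}
\Theta\big(\sqrt N\big), & s<n,\\[2pt]
\Theta\big(\sqrt{N\log N}\big), & s=n,\\[2pt]
\Theta\big(N^{\log s/\log (ns)}\big), & s>n.
\end{cases}\tag{1}
$$

For example, consider mazes with two doors per room and arbitrary unknown room labels. They cost $\sqrt{N\log N}$ epochs with two labels and $N^{2/3}$ epochs with four. The exponent is always below one, so the conclusion of the theorem of [1] holds without controllability.

Our agent is built with the catalyst method of Belovs and Yolcu [13], from which the percept-free case $s=1$ already follows. It scans candidates with a test that is cheap on failures and expensive on successes, as in the work of Lin and Lin [14] and of Beigi and Taghavi [15]. The new ingredients are the test itself, which tolerates unknown percepts, and a matching lower bound.

In Section II we specify the access model, and in Section III we recall the catalyst method. Sections IV and V prove the two halves of Eq. (1). Section VI draws the consequence for learning, and Section VII relaxes further assumptions. We conclude in Section VIII. Three lemmas are proved in the Appendix.

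## II. Forward access to an environment

### A. Task environments

Let $\mathcal A$ be a set of $n\ge2$ actions, one of which we call $0$, and let $\mathcal S$ be a set of $s\ge1$ raw percepts. An epoch has $M$ steps, and $N=n^M$. Asymptotic statements refer to $M\to\infty$, with constants that may depend on $n$ and $s$. For a string $a$ we write $a_{\le j}$ for its first $j$ symbols.

A deterministic fixed-time environment is a pair $x=(f,r)$ of arbitrary functions

$$
f:\bigcup_{j=1}^M\mathcal A^j\to\mathcal S,\qquad r:\mathcal A^M\to\{0,1\}.
$$

After the actions $a_{\le j}$ it issues the percept $f(a_{\le j})$. The last percept comes with the reward $r(a)$, and the environment then resets. A sequence $a$ is *winning* if $r(a)=1$. The agent knows only $n$, $s$ and $M$.

### B. Quantum interaction

**Definition 1.** Under *forward access*, at step $j$ the environment stores the incoming action register and applies

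$$|a_{\le j}\rangle\mapsto|a_{\le j}\rangle|f(a_{\le j})\rangle .$$

It hands the new register to the agent. The reward is issued in the same way. At the end of the epoch the environment discards the stored action registers, and the agent collects them. Between steps the agent may apply any quantum operation to its own registers.

This is the process drawn in Fig. 4(b) of [1], with scavenging. On classical actions it is exactly the classical environment, and it has no second mode of operation. We denote by $Q$ the least number of epochs in which an agent with forward access can output a winning sequence with probability at least $2/3$, in every environment that has one.

A *policy* $\pi$ is a table assigning an action to each percept string of length less than $M$. Playing $\pi$ in $x$ produces an *answer* $\mathrm{ans}_x(\pi)\in\mathcal S^M\times\{0,1\}$, consisting of the percepts and the reward.

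An agent holding $|\pi\rangle$ can compute each action coherently from the percepts received so far. Once the action registers come back, it can erase them, since they are functions of $\pi$ and the percepts. One epoch therefore implements the isometry

$$
V_x:|\pi\rangle\mapsto|\pi\rangle|\mathrm{ans}_x(\pi)\rangle .\tag{2}
$$

We put $\Delta_\pi(x,y)=1$ if $\mathrm{ans}_x(\pi)\ne\mathrm{ans}_y(\pi)$, and $\Delta_\pi(x,y)=0$ otherwise.

## III. Catalysts in place of oracles

The map (2) offers no phase kick-back and no inverse, so it does not directly give a Grover iteration. We instead design the agent through the overlaps between its states in different environments.

**Definition 2.** A *scheme* on a set of environments consists of unit vectors $\tau_x$ and vectors $v_{x,\pi}$ such that, for all $x$ and $y$ in the set,

$$
\sum_\pi\Delta_\pi(x,y)\,\langle v_{x,\pi}|v_{y,\pi}\rangle=1-\langle\tau_x|\tau_y\rangle .\tag{3}
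$$

Its *cost* at $x$ is $\sum_\pi\|v_{x,\pi}\|^2$.

A scheme is a feasible solution of the unidirectional adversary bound of [13]. The next lemma is their construction, specialized to (2). We include its short proof in the Appendix.

**Lemma 1.** *Let $\ell$ be a function on a set of environments. Suppose a scheme on that set has cost at most $W$ everywhere, and $\tau_x\perp\tau_y$ whenever $\ell(x)\ne\ell(y)$. Then an agent with forward access can output $\ell(x)$ with probability at least $2/3$ in $\lceil36W\rceil+1$ epochs.*

Equation (3) shows why percepts are an obstacle. To distinguish a rewarding environment from an unrewarding one, we want long vectors on the policies that win. But two environments with the same winning sequence may issue different percepts along it. Their long vectors then make the left side of (3) large, while the right side is at most $2$ in modulus. We must keep this excess small and then cancel it.

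## IV. Faster exploration without uncomputation

Fix a depth $0\le d<M$ and set

$$
\Sigma_d=\sum_{j=d+1}^{M}n^j s^{M-j}.
$$

The *block* of a prefix $b\in\mathcal A^d$ is the set of action sequences beginning with $b$. We call an environment *positive* for $b$ if this block contains a winning sequence, and *negative* otherwise.

### A. Testing one block

We explore a block with a random policy rather than a random action sequence. Once two environments have issued different percepts, they consult independent entries of the policy. The excess is therefore small when the percepts differ early. When they differ late, few percepts remain in the epoch, and the excess is cheap to cancel.

**Lemma 2.** *For each block there is a scheme on all environments in which $\tau_x\perp\tau_y$ whenever $x$ is positive and $y$ is negative. Its cost is $1$ at negative environments and at most $2s\,n^{-d}\Sigma_d$ at positive ones.*

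*Proof.* Let $\mu$ be the distribution on policies which play $b$ in the first $d$ steps and whose remaining entries are independent and uniform.

For positive $x$, choose a winning sequence $w$ in the block, and let $\zeta\in\mathcal S^M$ be the percepts that $x$ issues along it. Define

$$
L_x(\pi)=n^{M-d}\cdot\mathbf 1\big[\pi(\zeta_{\le j-1})=w_j\text{ for all }d<j\le M\big].
$$

Then $\mathbb E_\mu L_x=1$ and $\mathbb E_\mu L_x^2=n^{M-d}$. On the support of $\mu$, $L_x(\pi)\neq0$ implies $\mathrm{ans}_x(\pi)=(\zeta,1)$.

For $d<j\le M$, form a graph on $\mathcal S^M\times\{0,1\}$ by joining two answers when their first difference is in the $j$th percept. This graph is regular of degree $D_j=2(s-1)s^{M-j}$. Orient its edges arbitrarily, and let $g_j(z)$ be the signed edge-incidence vector of the vertex $z$. Then

$$
\langle g_j(z)|g_j(z')\rangle=
\begin{cases}
D_j,&z=z',\\
-1,&z,z'\text{ first differ in percept }j,\\
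0,&\text{otherwise.}
\end{cases}\tag{4}
$$

For $u\in\mathcal A^j$, let $\pi_u$ be the policy which ignores percepts and plays $u$ followed by zeros. We define

$$
v_{x,\pi}=
\begin{cases}
\sqrt{\mu(\pi)}\ \oplus\ 0, & x\text{ negative},\\[4pt]
\sqrt{\mu(\pi)}\,L_x(\pi)\ \oplus\ \displaystyle\bigoplus_{j=d+1}^M\mathbf 1[\pi=\pi_{w_{\le j}}]\;n^{(j-d)/2}\,g_j(\mathrm{ans}_x(\pi)), & x\text{ positive}.
\end{cases}
$$

Write the left side of (3) as $1-G(x,y)$. There are three cases.

*Both negative.* Here $G(x,y)=\Pr_\mu[\mathrm{ans}_x(\pi)=\mathrm{ans}_y(\pi)]$.

*$x$ positive and $y$ negative.* The left side is $\mathbb E_\mu[\Delta_\pi(x,y) L_x(\pi)]$. Whenever $L_x(\pi)\ne0$, the policy wins in $x$ and loses in $y$, so $\Delta_\pi(x,y)=1$. Hence $G(x,y)=0$.

*Both positive.* Let $(w,\zeta)$ and $(w',\zeta')$ be the data of $x$ and $y$. The first summand contributes $\mathbf 1[\zeta\ne\zeta']\,\mathbb E_\mu[L_xL_y]$.

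Suppose that $\zeta$ and $\zeta'$ first differ at position $i$. Then $L_x$ and $L_y$ constrain the same entries of $\pi$ at steps $j\le i$, and distinct entries at steps $j>i$. Consequently

$$
\mathbb E_\mu[L_xL_y]=
\begin{cases}
1,&i\le d,\\
n^{i-d}\,\mathbf 1[w_{\le i}=w'_{\le i}],&i>d.
\end{cases}\tag{5}
$$

Summand $j$ contributes only if $w_{\le j}=w'_{\le j}$. In that case the two answers to $\pi_{w_{\le j}}$ begin with $\zeta_{\le j}$ and $\zeta'_{\le j}$. Equal answers have $\Delta_\pi=0$. So, by (4), the contribution is $-n^{j-d}$ if $\zeta$ and $\zeta'$ first differ at $j$, and zero otherwise. This cancels the second line of (5) exactly, leaving

$$G(x,y)=\mathbf 1[\zeta_{\le d}=\zeta'_{\le d}].$$

Thus $G$ has unit diagonal and vanishes between positive and negative environments. On each of these two classes it is an average of indicator matrices of equivalence relations, so it is positive semidefinite. It is therefore the Gram matrix of unit vectors $\tau_x$ with the required orthogonality.

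The negative cost is $\sum_\pi\mu(\pi)=1$. The positive cost is

$$
n^{M-d}+\sum_{j=d+1}^M n^{j-d}D_j=n^{M-d}+2(s-1)n^{-d}\Sigma_d\le 2s\,n^{-d}\Sigma_d,
$$

because $\Sigma_d\ge n^M$. ∎

### B. The exploring agent

Number the blocks $1,\dots,n^d$, and let $(\tau^b_x,v^b_{x,\pi})$ be the scheme of Lemma 2 for block $b$. For an environment with a winning sequence, let $\ell(x)$ be the first block for which it is positive. Put

$$
v_{x,\pi}=\bigoplus_{b}\mathbf 1[b\le\ell(x)]\ \tau_x^1\otimes\cdots\otimes\tau_x^{b-1}\otimes v^b_{x,\pi}.
$$

Let $\tau_x$ be $\tau^1_x\otimes\cdots\otimes\tau_x^{\ell(x)}$, placed in the summand $\ell(x)$ of a direct sum.

Write $G_b=\langle\tau_x^b|\tau_y^b\rangle$ and $m=\min\{\ell(x),\ell(y)\}$. The left side of (3) telescopes:

$$
\sum_{b\le m}G_1\cdots G_{b-1}(1-G_b)=1-G_1\cdots G_m .
$$

This equals $1-\langle\tau_x|\tau_y\rangle$, since $G_m=0$ when $\ell(x)\neq\ell(y)$. We have obtained a scheme for $\ell$. Only one positive test is ever charged, so its cost is at most $W=n^d+2s\,n^{-d}\Sigma_d$.

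The agent now proceeds in two steps.

1. It applies Lemma 1 to this scheme and obtains a block.
2. It plays the $n^{M-d}\le n^{-d}\Sigma_d$ sequences of that block classically, and outputs one that wins, if there is one.

Counting epochs gives the following bound.

**Proposition 1.** *For every $0\le d<M$,*

$$Q\le 36\,n^d+(72s+1)\,n^{-d}\Sigma_d+2 .$$

## V. The limits of forward access

We now show that no agent does substantially better, however it adapts within an epoch. We use a hybrid argument [16] in which states are averaged over parts of a random function, in the spirit of [17, 18]. The argument shows that the agent must regain some coherence at each depth $j$, and that all depths draw on one common budget.

### A. Random environments

Choose $f$ uniformly at random, and independently choose a unique winning sequence $w$ uniformly at random. Consider an agent which outputs $w$ with probability at least $2/3$ after $T\ge1$ epochs. We dilate its operations to isometries, followed by a final projective measurement $\{\Lambda_w\}$.

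Let $\phi^t(f,w)$ be the joint state after $t$ epochs. Let $\phi_0^t(f)$ be the state when the percepts are given by $f$ but nothing is rewarded. A reward-free epoch is an isometry

$$
J=\big(R_MU_M\cdots R_1U_1\big)\otimes|0\rangle .
$$

Here $U_j$ is the agent's operation producing action $j$, $R_j$ appends percept $j$, and $|0\rangle$ is the reward. The map $J$ depends on $t$ and $f$, but not on $w$. Scavenging is counted as part of the next operation of the agent.

For $u\in\mathcal A^j$, let $P_u$ project onto stored action sequences with prefix $u$, and abbreviate $P_j=P_{w_{\le j}}$. If $X$ flips the new reward bit, then

$$
\phi_0^{t+1}=J\phi_0^t,\qquad\phi^{t+1}=J\phi^t+(X-I)P_MJ\phi^t.\tag{6}
$$

We need two lemmas. The first quantifies the dephasing caused by the percepts that follow a prefix.

**Lemma 3.** *Fix $u\in\mathcal A^j$. Let $\operatorname{avg}_u$ average over the values of $f$ at proper extensions of $u$, with all other values fixed. For any vectors $\chi(f)$,*

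$$
\|\operatorname{avg}_uP_uJ\chi\|^2\le s^{-(M-j)}\operatorname{avg}_u\|P_uJ\chi\|^2 .
$$

From here on, norms and inner products of functions of $(f,w)$ include the expectation over $(f,w)$. The second lemma supplies the common budget.

**Lemma 4.** *Let $\chi(f,w)$ be unit vectors, and let $\chi_j$ be their average over $w_{j+1},\dots,w_M$. Then*

$$\sum_{j=0}^M\|P_jJ\chi_j\|^2\le12 .$$

### B. The requirement at each depth

Fix $0\le j\le M-4$. Let $\mathbb E_j$ average over $w_{j+1},\dots,w_M$ and over the values of $f$ at proper extensions of $w_{\le j}$. This is a conditional expectation, hence an orthogonal projection. Define

$$
\alpha^t=\mathbb E_j\phi_0^t,\quad
\beta^t=\mathbb E_j\phi^t,\quad
\tilde\alpha^t=P_j\alpha^{t+1},\quad
\tilde\beta^t=P_j\beta^{t+1},\quad
Y_j=\sum_{t<T}\|\tilde\beta^t\|^2 .
$$

Initially $\langle\alpha^0|\beta^0\rangle=1$. The vector $\alpha^T$ does not depend on the last $M-j$ symbols of $w$, so $\|\Lambda_w\alpha^T\|^2\le n^{-(M-j)}\le1/16$. Therefore

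$$
|\langle\alpha^T|\beta^T\rangle|=|\langle\alpha^T|\phi^T\rangle|
\le\|\Lambda_w\alpha^T\|+\|(I-\Lambda_w)\phi^T\|
\le\tfrac14+\tfrac1{\sqrt3}<\tfrac56.\tag{7}
$$

The operator $K=(I-P_j)J$ describes plays that avoid the prefix $w_{\le j}$. It does not depend on the averaged variables, so it commutes with $\mathbb E_j$. The same holds for $P_j$ and for

$$B=(I-K^\dagger K)^{1/2}=(J^\dagger P_jJ)^{1/2}.$$

By (6), $\alpha^{t+1}=K\alpha^t+\tilde\alpha^t$ and $\beta^{t+1}=K\beta^t+\tilde\beta^t$. The ranges of $K$ and $P_j$ are orthogonal, so

$$
\langle\alpha^t|\beta^t\rangle-\langle\alpha^{t+1}|\beta^{t+1}\rangle
=\langle B\alpha^t|B\beta^t\rangle-\langle\tilde\alpha^t|\tilde\beta^t\rangle,\tag{8}
$$

$$
\|\beta^t\|^2-\|\beta^{t+1}\|^2=\|B\beta^t\|^2-\|\tilde\beta^t\|^2.\tag{9}
$$

Summing (9) gives $\sum_{t<T}\|B\beta^t\|^2\le1+Y_j$.

Since $\mathbb E_j$ is a contraction, both $\|B\alpha^t\|$ and $\|\tilde\alpha^t\|$ are at most $\|P_jJ\phi_0^t\|$. This norm equals $n^{-j/2}$, because $J\phi_0^t$ is independent of $w$. Summing (8), and using (7) and the Cauchy–Schwarz inequality, we find

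$$
\tfrac16\le2\sqrt{T\,n^{-j}(1+Y_j)} .
$$

Thus $1+Y_j\ge n^j/(144T)$. In particular,

$$
Y_j\ge\frac{n^j}{288\,T}\qquad\text{whenever } n^j\ge288\,T.\tag{10}
$$

### C. The common budget

Let $\phi^t_{(j)}$ be the average of $\phi^t$ over $w_{j+1},\dots,w_M$ only. By (6),

$$
\tilde\beta^t=\mathbb E_jP_jJ\phi^t_{(j)}+\mathbb E_j(X-I)P_MJ\phi^t .
$$

By Lemma 3, the first term has squared norm at most $s^{-(M-j)}\|P_jJ\phi^t_{(j)}\|^2$.

For fixed $u=w_{\le j}$, the second term is the mean of the $n^{M-j}$ vectors

$$(X-I)P_w\operatorname{avg}_uP_uJ\phi^t(f,w),$$

where $w$ ranges over the extensions of $u$. These vectors are mutually orthogonal. Each has squared norm at most $2s^{-(M-j)}$, by Lemma 3 and $\|(X-I)|0\rangle\|^2=2$. Their mean thus has squared norm at most $2(ns)^{-(M-j)}$.

Combining the two terms gives

$$
s^{M-j}\|\tilde\beta^t\|^2\le2\|P_jJ\phi^t_{(j)}\|^2+4n^{-(M-j)} .
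$$

By Lemma 4, the sum of the right side over $j$ is at most $24+8=32$. Hence $\sum_js^{M-j}Y_j\le32T$. Inserting (10), and using $288\cdot32=96^2$, we obtain the lower bound.

**Proposition 2.** *Suppose an agent with forward access finds the winning sequence of a random environment with probability at least $2/3$ in $T$ epochs. Then*

$$
\sum_{j\le M-4\,:\ n^j\ge288T}n^js^{M-j}\le(96\,T)^2 .
$$

The same sum governs both propositions, and together they give our main result.

**Theorem 1.** *For all fixed $n\ge2$ and $s\ge1$, the number of epochs needed to find a winning sequence under forward access is*

$$
Q=\begin{cases}
\Theta\big(\sqrt N\big), & s<n,\\
\Theta\big(\sqrt{N\log N}\big), & s=n,\\
\Theta\big(N^{\gamma}\big), & s>n,
\end{cases}
\qquad\text{where }\gamma=\frac{\log s}{\log (ns)} .
$$

*The upper bounds hold in every environment with at least one winning sequence. The lower bounds hold even on average over random environments with exactly one.*

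*Proof.* We apply Propositions 1 and 2. For the lower bounds we may assume $288T\le n^{M-4}$, since otherwise $T=\Omega(N)$.

Suppose $s<n$. Then $\Sigma_d=O(N)$, and $d=\lfloor M/2\rfloor$ gives $Q=O(\sqrt N)$. The term $j=M-4$ gives $T=\Omega(\sqrt N)$.

Suppose $s=n$. Then $\Sigma_d\le MN$, and choosing $n^d$ within a factor $n$ of $\sqrt{MN}$ gives $Q=O(\sqrt{MN})$. Conversely, either $288T>N^{3/4}$, or the sum in Proposition 2 has at least $M/4-4$ terms, each equal to $N$. In both cases $T=\Omega(\sqrt{MN})$.

Suppose $s>n$. Then $\Sigma_d=O(n^ds^{M-d})$, so $Q=O(n^d+s^{M-d})$. Since $s^{1-\gamma}=n^\gamma$, the choice $d=\lfloor\gamma M\rfloor$ gives $Q=O(N^\gamma)$.

Conversely, let $\kappa=\log s/\log n$, and take the least $j$ with $n^j\ge288T$. Then $n^j<288nT$, so

$$
(96T)^2\ge n^j\,(N/n^j)^\kappa\ge288T\left(\frac{N}{288\,nT}\right)^{\kappa}.
$$

Hence $T=\Omega(N^{\kappa/(1+\kappa)})=\Omega(N^\gamma)$. ∎

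## VI. Learning in luck-favoring settings

We now pass from exploration to learning, using the training step of [1].

Let $A(h)$ denote a classical agent $A$ after the history $h$. Let $Rate$ be a figure of merit that depends only on the rewards and increases with their number. The pair $(A,E)$ is *luck-favoring* if the following holds for any two possible histories $h,h'$ of equal length: whenever $Rate(h)\ge Rate(h')$, the expected subsequent $Rate$ of $A(h)$ is at least that of $A(h')$.

Let $E$ have a unique winning sequence. Fix $k\ge1$ and put $t=k(Q+1)$. We use the sporadic tester that leaves the first $t$ epochs untested and records everything afterwards. Let $h_{\rm tot}$ be the history of $t$ consecutive winning epochs. As in [1], we assume that $A$ produces it with nonzero probability.

The quantum agent $A^q$ acts as follows.

1. It runs the search of Theorem 1 independently $k$ times, and plays each output once classically. Except with probability $3^{-k}$, it now knows the winning sequence and its percepts.
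2. It feeds these percepts to an internal simulation of $A$, restarting until the simulation produces $h_{\rm tot}$. This uses no interaction.
3. It lets the resulting agent $A(h_{\rm tot})$ handle all further interaction.

No history of $t$ epochs has a higher $Rate$ than $h_{\rm tot}$.

For comparison, fix the percepts and place the winning sequence uniformly at random. Until its first reward, a classical agent behaves as it would in the reward-free environment. There it tries at most $t$ sequences, independently of which one wins. It is therefore rewarded with probability at most $t/N$. This proves the following.

**Theorem 2.** *Let $E$ be a deterministic fixed-time environment with a unique winning sequence, available through forward access for $t=k(Q+1)$ epochs. Let $(A,E)$ be luck-favoring, with $h_{\rm tot}$ a possible history. Then, except with probability $3^{-k}$, the agent $A^q$ enters the tested phase as $A(h_{\rm tot})$. From then on its expected $Rate$ is at least that of $A$ after any possible history of the same length.*

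*In the same $t$ epochs, any classical agent receives a reward with probability at most $t/N$, on average over the position of the winning sequence. For $k=M$, both $3^{-k}$ and $t/N$ are exponentially small in $M$, for every fixed $n$ and $s$.*

This is the conclusion of the main theorem of [1], with the controllable environment replaced by forward access.

If the environment does not change after the untested phase, the luck-favoring hypothesis is not needed either. Replaying the winning sequence then earns a reward in every tested epoch, while a classical agent needs $\Omega(N)$ epochs to earn its first.

## VII. Relaxing the remaining assumptions

*a. Scavenging.* The stored actions must return in some way. If they are lost, they may as well have been measured on arrival, and the interaction is classical.

They need not return by scavenging, however. In the embodied model of [1], the environment may leave any state in the agent's interface register. Suppose it stores each incoming action by swapping it with the action stored at the same position in the previous epoch. An extra epoch playing $0^M$ then returns all the stored registers. This implements (2) in two epochs using the interface alone, so our upper bounds hold with an extra factor of two.

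*b. General rewards.* Suppose bounded integer rewards are issued at every step, as part of the percepts. For any threshold $\theta$, the agent can itself compute the bit that says whether the total reward is at least $\theta$. It can then use this bit as $r$.

There are $O(M)$ possible totals, and every output of the search can be checked classically. Binary search over $\theta$, with $O(\log\log M)$ repetitions per threshold, therefore finds a sequence of maximal total reward with probability at least $2/3$. It takes $O(Q\log M\log\log M)$ epochs.

*c. Resignation.* Suppose there is an additional action that resigns the epoch, after which all percepts are blank and the reward is zero. In Lemma 2, let $\pi_u$ resign after playing $u$, for $|u|=j<M$. Its answer is then determined by the first $j$ percepts, and the $j$th graph can be restricted to such answers.

Every degree $D_j$ is now at most $2(s-1)$, so the positive cost is $O(n^{M-d})$. Hence $O(\sqrt N)$ epochs suffice for every $s$. The slower rates in Eq. (1) thus come from having to finish each epoch.

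## VIII. Discussion

We have shown that quantum improvements in deterministic epochal learning do not require the environment to become an oracle. Its forward dynamics suffices, once the action registers are returned. Theorem 1 gives the price of dropping the oracle: a constant factor for $s<n$, a factor $\sqrt{\log N}$ for $s=n$, and a smaller but still polynomial advantage for $s>n$.

As in the synchronous model of [1], we have counted only interactions. The memory and internal computation of our agent may be exponential in $M$ or worse, and we have not given efficient circuits for it. We have also assumed that the forward map is noiseless and leaves no record besides those in Definition 1. A natural next question is whether the rates in Eq. (1) can be reached with a small quantum memory.

## IX. Appendix

### A. Proofs of lemmas

**Proof of Lemma 1** (following [13]). The agent first plays $0^M$ and records the answer. It can then apply $V_x$ on one branch of its state only: on the other branch it plays $0^M$ and erases the known answer. The same device is used in [11].

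Let $v_x=\sum_\pi|\pi\rangle\otimes v_{x,\pi}$. Equation (3) says that

$$
1+\langle V_xv_x|V_yv_y\rangle=\langle\tau_x|\tau_y\rangle+\langle v_x|v_y\rangle .
$$

So there is a partial isometry $U$, independent of $x$, with $U(1\oplus V_xv_x)=\tau_x\oplus v_x$ for all $x$.

Put $m=\lceil36W\rceil$, and take the direct sum of $m$ slots and a catalyst space. In round $i$, the agent applies $V_x$ to the catalyst space. It then applies $U$ to the direct sum of slot $i$ and the catalyst space. The $m$ rounds form a contraction that maps

$$
m^{-1/2}(1\oplus\cdots\oplus1\oplus v_x)\ \longmapsto\ m^{-1/2}(\tau_x\oplus\cdots\oplus\tau_x\oplus v_x).
$$

Physically, each use of $U$, extended by the identity on the other slots, is one outcome of a measurement. The agent gives up on the other outcome.

The agent actually starts from the unit vector $m^{-1/2}(1\oplus\cdots\oplus1\oplus0)$. This changes the final unnormalized vector by at most $\sqrt{W/m}\le1/6$.

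The spans of the $\tau_y$ for different values of $\ell(y)$ are orthogonal, so the agent can measure that value in the slots. The ideal final vector has a component of norm $1$ with the correct value, so the actual one has a component of norm at least $5/6$. The probability of completing all rounds and obtaining $\ell(x)$ is therefore at least $25/36>2/3$. ∎

**Proof of Lemma 3.** For $i>j$, let $f_i$ be the values of $f$ on the extensions of $u$ of length $i$. The stored actions serve only as controls. So, on the range of $P_u$,

$$R_i=\sum_vP_v\otimes|f(v)\rangle,$$

where $v$ runs over these extensions. In particular, $R_i$ depends there only on $f_i$.

For any vectors $\xi(f_i)$ in that range, orthogonality and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\|\mathbb E_{f_i}R_i\xi\|^2
&=\sum_{v}\sum_{z\in\mathcal S}\big\|\mathbb E_{f_i}\big[\mathbf 1[f(v)=z]\,P_v\xi\big]\big\|^2\\
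&\le\frac1s\sum_{v,z}\mathbb E_{f_i}\big[\mathbf 1[f(v)=z]\,\|P_v\xi\|^2\big]
=\frac1s\,\mathbb E_{f_i}\|\xi\|^2 .
\end{aligned}\tag{11}
$$

Put $\xi_j=P_uR_jU_j\cdots R_1U_1\chi$, and $\xi_i=\mathbb E_{f_i}R_iU_i\xi_{i-1}$ for $i>j$. Later steps do not depend on $f_i$, so

$$\operatorname{avg}_uP_uJ\chi=\xi_M\otimes|0\rangle .$$

Applying (11) with the remaining variables fixed gives $\operatorname{avg}_u\|\xi_i\|^2\le s^{-1}\operatorname{avg}_u\|\xi_{i-1}\|^2$. We iterate this $M-j$ times. The claim follows because $\|\xi_j\|=\|P_uJ\chi\|$ for each $f$. ∎

**Proof of Lemma 4.** This is a form of Hardy's inequality on a tree. Put $\delta_0=\chi_0$ and $\delta_i=\chi_i-\chi_{i-1}$. These are martingale differences, so $\sum_i\|\delta_i\|^2=1$.

The vector $J\delta_i$ depends only on $f$ and $w_{\le i}$. For $j\ge i$, averaging over $w_{i+1},\dots,w_j$ therefore gives

$$
\|P_jJ\delta_i\|^2=n^{-(j-i)}\|P_iJ\delta_i\|^2\le n^{-(j-i)}\|\delta_i\|^2 .
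$$

Hence $\|P_jJ\chi_j\|\le\sum_{i\le j}n^{-(j-i)/2}\|\delta_i\|$. By Young's convolution inequality,

$$
\sum_j\|P_jJ\chi_j\|^2\le(1-n^{-1/2})^{-2}\le(1-2^{-1/2})^{-2}<12 .\qquad∎
$$

## References

[1] V. Dunjko, J. M. Taylor and H. J. Briegel, *Framework for learning agents in quantum environments*, arXiv:1507.08482 (2015).

[2] L. K. Grover, *A fast quantum mechanical algorithm for database search*, STOC (1996).

[3] V. Dunjko, J. M. Taylor and H. J. Briegel, *Quantum-enhanced machine learning*, Phys. Rev. Lett. 117, 130501 (2016).

[4] V. Dunjko, Y.-K. Liu, X. Wu and J. M. Taylor, *Exponential improvements for quantum-accessible reinforcement learning*, arXiv:1710.11160 (2017).

[5] A. Hamann, V. Dunjko and S. Wölk, *Quantum-accessible reinforcement learning beyond strictly epochal environments*, Quantum Mach. Intell. 3, 22 (2021).

[6] A. Hamann and S. Wölk, *Performance analysis of a hybrid agent for quantum-accessible reinforcement learning*, arXiv:2107.14001 (2021).

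[7] H. Zhong, J. Hu, Y. Xue, T. Li and L. Wang, *Provably efficient exploration in quantum reinforcement learning with logarithmic worst-case regret*, arXiv:2302.10796 (2023).

[8] J. F. Doriguello, *Improved quantum algorithms for reinforcement learning under a generative model*, arXiv:2608.02826 (2026).

[9] E. Tang and J. Wright, *Amplitude amplification and estimation require inverses*, arXiv:2507.23787 (2025).

[10] K. Elbassioni, R. Gajjala and S. Ray, *Random garbage creates exponential quantum query separations*, arXiv:2609.03628 (2026).

[11] B. Holman, R. Ramachandran and J. Yirka, *Quantum search with in-place queries*, TQC (2025), arXiv:2504.03620.

[12] E. Wang, J. Carolan and A. M. Childs, *On state distinguishing without inverse queries*, arXiv:2610.05389 (2026).

[13] A. Belovs and D. Yolcu, *One-way ticket to Las Vegas and the quantum adversary*, arXiv:2301.02003 (2023).

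[14] C. Y.-Y. Lin and H.-H. Lin, *Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester*, Theory of Computing 12 (2016).

[15] S. Beigi and L. Taghavi, *Quantum speedup based on classical decision trees*, Quantum 4, 241 (2020).

[16] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, *Strengths and weaknesses of quantum computing*, SIAM J. Comput. 26, 1510 (1997).

[17] A. Belovs and A. Rosmanis, *On the power of non-adaptive learning graphs*, Comput. Complexity 23, 323 (2014).

[18] M. Zhandry, *How to record quantum queries, and applications to quantum indifferentiability*, CRYPTO (2019).
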